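\documentclass{article}

\usepackage{times}
\usepackage{natbib}
\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\Top}{\mathrm{Top}}

\title{Closeness Centrality and the Condorcet Principle\\ beyond Regularity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Condorcet Comparison requires a centrality measure to order the endpoints of every edge as a majority vote would, if each node voted for the closer endpoint.
Skibski proved that a regular distance-based centrality with this property ranks nodes as Closeness centrality does.
We strengthen this theorem in two directions, for connected, undirected and unweighted graphs.
First, we derive the same conclusion from weaker assumptions: regularity is needed only for attaching a single leaf, and the axiom can be replaced by the requirement that in trees the top nodes are exactly the (weak) Condorcet winners.
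Second, we drop regularity and classify all distance-based centralities that satisfy Condorcet Comparison.
Each of them has the same top nodes as Closeness centrality in every connected graph and the same ranking in every 2-connected graph, although the rankings may differ in a bridgeless graph.
\end{abstract}

\section{Introduction}

\emph{Closeness centrality} \citep{Bavelas:1950} ranks the nodes of a network by their total distance to the other nodes.
It belongs to the family of \emph{distance-based} centralities, which look only at how many nodes lie at each distance.
Degree, Harmonic and Decay centralities are other members of this family.
These measures often disagree, and axioms are a standard way to explain their differences \citep{Sabidussi:1966,Boldi:Vigna:2014,Skibski:Sosnowska:2018}.

One such axiom comes from voting.
Let two nodes compete in an election in which every node supports the candidate closer to it.
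Links between these elections and total distance have long been studied in location theory \citep{Hansen:Thisse:1981,Bandelt:Barthelemy:1984}.
\citet{Skibski:2021} used them to characterize Closeness centrality.
His axiom, \emph{Condorcet Comparison}, asks the centrality to agree with the election whenever the candidates are adjacent.
His main theorem says that a \emph{regular} distance-based centrality satisfies the axiom exactly when it returns the Closeness ranking.
Regularity means that a comparison of two nodes is unaffected if both gain the same numbers of nodes at the same distances.

Regularity cannot simply be deleted from this theorem: if we lower the Closeness centrality of every leaf to zero, the axiom still holds.
This raises two questions.
How much of the two assumptions is needed for the conclusion?
And what does the axiom imply without regularity?

We address the first question using trees.
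We show that regularity is needed only for attaching one leaf to the evaluated node.
At the same time, the axiom can be replaced by a condition on the top nodes of trees: they must be the Condorcet winner or the two weak Condorcet winners.
For a distance-based centrality, these two conditions force the whole Closeness ranking in all connected graphs (Theorem~\ref{thm:trees}).

We then answer the second question completely.
We describe all distance-based centralities that satisfy Condorcet Comparison on connected graphs (Theorem~\ref{thm:classification}).
They can depart from Closeness centrality only in comparisons that involve a node with a \emph{lock}, a kind of bottleneck that can be read off from its distances.
As a consequence, all of them have the same top nodes as Closeness centrality in every connected graph, and the same ranking in every 2-connected graph (Theorem~\ref{thm:agreement}).
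We also determine exactly which comparisons the axiom forces (Proposition~\ref{prop:forced}).

Thus, among distance-based centralities, the voting principle alone determines the most central nodes.
Regularity is needed only to place certain nodes that lie behind a cut node.

\section{Preliminaries}

All graphs $G=(V,E)$ are simple, undirected, unweighted and connected, and have $n\ge 3$ nodes.
(In smaller connected graphs all nodes are symmetric.)
The distance between $u$ and $v$ is $d(u,v)$.
A graph is \emph{2-connected} if it stays connected after the removal of any one node, and \emph{bridgeless} if it stays connected after the removal of any one edge.

A \emph{list of order $n$} is a sequence $a=(a_1,\dots,a_k)$ of positive integers with $a_1+\dots+a_k=n-1$.
Its indices are called \emph{levels}, and $k$ is its \emph{length}.
We put $a_0=1$ and $a_i=0$ for $i>k$.
The \emph{sum} of $a$ is $S(a)=\sum_i i a_i$.
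We write $e_i$ for the sequence with one at level $i$ and zeros elsewhere.
The \emph{list of distances} $A(v)$ of a node $v$ has at level $i$ the number of nodes at distance $i$ from $v$.

\subsection{Centrality Measures}

A \emph{centrality measure} $F$ gives a real value $F_v(G)$ to each node $v$ of each graph $G$.
The set of nodes with the largest value is $\Top_F(G)$.
A measure is \emph{distance-based} if $F_v(G)=f(A(v))$ for some real function $f$ on lists.
\emph{Closeness centrality} is $C_v(G)=1/S(A(v))$.
We say that $F$ \emph{returns the Closeness ranking} in $G$ if $F_u(G)\ge F_v(G)\Leftrightarrow C_u(G)\ge C_v(G)$ for all $u,v\in V$.

\citet{Skibski:2021} calls a distance-based centrality \emph{regular} if
\[ f(a)\ge f(b)\Leftrightarrow f(a+c)\ge f(b+c) \]
for all lists $a,b$ of the same order and every list $c$ that is not longer than either of them.
We will need only the case $c=(1)$.

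\begin{definition}
A distance-based centrality is \emph{leaf-regular} if $f(a)\ge f(b)\Leftrightarrow f(a+e_1)\ge f(b+e_1)$ for all lists $a,b$ of the same order.
\end{definition}

For example, every strictly monotone transformation of an additive measure $\sum_{u\ne v}\varphi(d(u,v))$ is leaf-regular.

\section{Condorcet Axioms in Graphs}

Node $x$ \emph{prefers} $u$ to $v$ if $d(x,u)<d(x,v)$, and is \emph{indifferent} if the two distances are equal.
Let $Net(u,v)$ be the number of nodes that prefer $u$ to $v$.
We write $u\succ v$ ($u$ \emph{beats} $v$), $u\sim v$ and $u\succeq v$ when $Net(u,v)-Net(v,u)$ is positive, zero and non-negative, respectively.
A \emph{Condorcet winner} beats all other nodes.

\begin{definition}[Condorcet Comparison]
For every graph $G=(V,E)$ and every edge $\{u,v\}\in E$ we have $u\succeq v\Leftrightarrow F_u(G)\ge F_v(G)$.
\end{definition}

The distances from any node to two adjacent nodes differ by at most one.
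Hence every edge $\{u,v\}$ satisfies the known identity \citep{Entringer:etal:1976}
\begin{equation}\label{eq:edge}
S(A(v))-S(A(u))=Net(u,v)-Net(v,u).
\end{equation}
In particular, Closeness centrality satisfies Condorcet Comparison.

Every tree has either a Condorcet winner or two adjacent nodes $u\sim v$ each of which beats all the remaining nodes \citep{Telek:2016}.
These two nodes are called \emph{weak Condorcet winners}.

\begin{definition}[Strong Condorcet Consistency on Trees]
For every tree $G$, the set $\Top_F(G)$ consists of the Condorcet winner or, if there is none, of the two weak Condorcet winners.
\end{definition}

Condorcet Comparison implies this property \citep[Lemma~1]{Skibski:2021}.

Our starting point is Theorem~13 of \citet{Skibski:2021}: a regular distance-based centrality satisfies Condorcet Comparison if and only if it returns the Closeness ranking in every graph.
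When discussing trees, the same paper considers the distance-based measure $X$ that equals $0$ on leaves and $C_v(G)$ on other nodes.
This measure satisfies Condorcet Comparison in all graphs, because a leaf is beaten by its only neighbor.
It does not return the Closeness ranking in general, as it ties all leaves.

The abstract of the journal version \citep{Skibski:2023}, where the axiom is called majority comparison, states the characterization for distance-based centralities without mentioning regularity.
We could consult only that abstract.
The measure $X$ shows that the statement fails for the class of all functions of the list of distances, so it presumably concerns a narrower class.
Theorem~\ref{thm:trees} below uses a weaker axiom, and Theorem~\ref{thm:classification} covers the full class.

Other axioms about attaching a leaf, which describe how the top node of a tree may move, were studied by \citet{Riveros:etal:2021}.

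\section{Condorcet Winners in Trees}

In this section we show that, under leaf-regularity, the top nodes of trees determine the ranking in all graphs.

\begin{theorem}\label{thm:trees}
A leaf-regular distance-based centrality is strongly Condorcet consistent on trees if and only if it returns the Closeness ranking in every connected graph.
\end{theorem}

\begin{proof}
The ``if'' part holds because Closeness centrality is strongly Condorcet consistent on trees.
We prove the converse.

The \emph{far part} of a list $a=(a_1,\dots,a_k)$ is the possibly empty sequence $\alpha=(a_2,\dots,a_k)$.
We compare two far parts by completing them to lists of the same order and comparing the values of $f$.
Any two such completions differ by adding the same multiple of $e_1$ to both lists.
By leaf-regularity, the result does not depend on the completion.
Any three far parts can be completed to a common order, so we obtain a total preorder on far parts.
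Let
\[ s(\alpha)=\sum_{i\ge2}(i-1)a_i=S(a)-(n-1). \]
It suffices to show that $\alpha$ is at least as high as $\beta$ in this preorder exactly when $s(\alpha)\le s(\beta)$.

Let $\alpha=(a_2,\dots,a_k)$ with $k\ge3$, and put $t=a_2+\dots+a_k$.
Take a tree rooted at $v$ with $a_{i+1}$ nodes at depth $i$ for $1\le i<k$.
Join $v$ to the center $u$ of a star with $t$ leaves.
Each side of the edge $\{u,v\}$ has $t+1$ nodes, so $u\sim v$.
Node $u$ beats every other node on its own side, since $u$ and the whole side of $v$ prefer it.
It also beats every $x\neq v$ on the side of $v$, since its own side prefers it and $v$ does not prefer $x$.
The same argument applies to $v$.
Hence $u$ and $v$ are the weak Condorcet winners, and $f$ has the same value on
\[ A(u)=(t+1,a_2,\dots,a_k)\quad\text{and}\quad A(v)=(a_2+1,\,a_3+t,\,a_4,\dots,a_k). \]
So $\alpha$ is equivalent to a shorter far part, which has the same value of $s$ by~\eqref{eq:edge}.
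By induction, every $\alpha$ is equivalent to the one-term far part $(s(\alpha))$, where $(0)$ stands for the empty one.

Now fix $s\ge0$.
Take adjacent nodes $u$ and $v$, and attach $s+1$ leaves to $u$ and $s$ leaves to $v$.
Every component left by the removal of $u$ has fewer than half of the $2s+3$ nodes, so $u$ is the Condorcet winner.
The far parts of $A(u)$ and $A(v)$ are $(s)$ and $(s+1)$.
Thus $(s)$ is strictly higher than $(s+1)$, which completes the proof.
\end{proof}

Regularity implies leaf-regularity, and Condorcet Comparison implies strong Condorcet consistency on trees.
Hence Theorem~\ref{thm:trees} contains the characterization of \citet{Skibski:2021}.

The measure $X$ shows that leaf-regularity cannot be omitted.
The clause about weak Condorcet winners cannot be omitted either.
Indeed, $f(a_1,\dots,a_k)=-S(a)-k/2$ is regular.
It ranks the Condorcet winner of a tree strictly first, because each step away from the winner raises $S$ by at least one and changes $k$ by at most one.
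Yet it separates the lists $(3,1,1)$ and $(2,3)$, which have equal sums and occur in the tree built above for $\alpha=(1,1)$.

\section{Condorcet Comparison in General Graphs}

We now assume no regularity.
For a list $a$ of order $n$ and a level $m\ge1$, define
\[ N_m(a)=\sum_{i=1}^m a_i,\qquad \sigma_m(a)=\sum_{i=1}^m(i-1)(a_i-2),\qquad T_m(a)=m-1+\sum_{i\ge m}a_i. \]
Note that $T_1(a)\ge\dots\ge T_k(a)$.
We call $a$ \emph{$m$-wide} if $a_1,\dots,a_m\ge2$.
In that case $N_m(a)\ge2m$ and $\sigma_m(a)\ge0$.
We have
\begin{equation}\label{eq:sigma}
\sigma_m(a)=\sum_{i=1}^m ia_i-N_m(a)-m(m-1).
\end{equation}
Hence, if lists $a,b$ of the same order agree at all levels greater than $m$, then
\begin{equation}\label{eq:tail}
N_m(a)=N_m(b)\quad\text{and}\quad\sigma_m(b)-\sigma_m(a)=S(b)-S(a).
\end{equation}

\begin{definition}
A level $m\ge 1$ is a \emph{lock} of $a$ if $a_m=1$, $T_m(a)>n/2$, and either $m=1$ or $\sigma_m(a)<0$.
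A list without locks is \emph{free}.
Two lists have the same \emph{type} if they have the same order and the same sum, and either both are free, or they have the same first lock and agree at all later levels.
\end{definition}

Intuitively, at a lock there is a single node that, together with a path to it and the nodes behind it, makes up a majority.
Moreover, the first $m$ levels cannot be made $m$-wide without changing their total size or total distance.
For example, level $3$ is a lock of $(3,3,1,8)$, while $(2,4,1,8)$ is free.
By~\eqref{eq:tail}, lists of the same type have the same locks, and the same values of $N_m$, $\sigma_m$ and $T_m$ at every lock $m$.

Next, we choose a representative of each type.
Let $w=w(a)$ be the first level $w\ge 1$ with $a_w\le1$.
For $1\le i<w$, we say that level $i$ holds $a_i-2$ \emph{spare nodes}.
Every list with $w\ge k$ is free: its only possible entry equal to one is $a_k$, and then $T_k(a)=k\le n/2$.

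\begin{definition}
A list $a=(a_1,\dots,a_k)$ is \emph{reduced} if levels $2,\dots,w-1$ hold at most one spare node in total, and either $w\ge k$ or $T_w(a)>n/2$.
\end{definition}

For a reduced list, let $h$ be the last level that holds a spare node, or $h=1$ if there is none.
If $w<k$, then $\sigma_w(a)=h-w$, and so $w$ is the first lock.
Thus a reduced list is free exactly when $w\ge k$.

We define two operations on reduced lists.
If $a$ has a spare node, its \emph{push} is $a^+=a-e_h+e_{h+1}$.
If $a$ has a lock, its \emph{pull} is
\[ a^-=\begin{cases}
(a_2+1,\,a_3,\dots,a_k) & \text{if } w=1,\\
(2,\,a_1,\dots,a_{w-2},\;a_{w-1}+a_{w+1}-1,\;a_{w+2},\dots,a_k) & \text{if } w\ge2.
\end{cases} \]
The pull is $w$-wide, and $a^-_i=a_{i+1}$ for $i>w$.
For example, for $a=(3,3,1,8)$ we get $a^+=(3,2,2,8)$ and $a^-=(2,3,10)$.

We can now state the classification.

\begin{theorem}\label{thm:classification}
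A distance-based centrality given by a function $f$ satisfies Condorcet Comparison on connected graphs if and only if:
\begin{enumerate}
\item[(i)] $f(a)=f(b)$ whenever $a$ and $b$ have the same type;
\item[(ii)] $f(a)>f(a^+)$ for every reduced list $a$ with a spare node;
\item[(iii)] $f(a^-)>f(a)$ for every reduced list $a$ with a lock.
\end{enumerate}
\end{theorem}

We will see that each type contains exactly one reduced list.
So the centrality is given by one number per type, subject to at most two inequalities per type.
For example, for $n=5$ each list is alone in its type, and the complete set of conditions is
\begin{gather*}
f(4)>f(3,1)>f(2,2)>f(2,1,1)>f(1,1,1,1),\\
f(4)>f(1,3),\qquad f(3,1)>f(1,2,1),\qquad f(2,2)>f(1,1,2).
\end{gather*}

The next theorem shows how much of the Closeness ranking all these centralities share.

\begin{theorem}\label{thm:agreement}
Let $F$ be a distance-based centrality that satisfies Condorcet Comparison, and let $G$ be a connected graph. Then:
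\begin{enumerate}
\item[(a)] $F_u(G)\ge F_v(G)\Leftrightarrow C_u(G)\ge C_v(G)$ whenever $A(u)$ and $A(v)$ are free;
\item[(b)] $\Top_F(G)=\Top_C(G)$;
\item[(c)] if $G$ is 2-connected, then $F$ returns the Closeness ranking in $G$.
\end{enumerate}
\end{theorem}

\subsection{Adjacent lists and ties}

Call two lists \emph{adjacent} if they belong to the endpoints of an edge in some graph.
By~\eqref{eq:edge}, Condorcet Comparison says that $f(a)\ge f(b)\Leftrightarrow S(a)\le S(b)$ for all adjacent lists $a,b$.
We first determine which lists are adjacent.

A \emph{split} of $a$ is a triple $(p,q,r)$ of sequences of non-negative integers with $p_i+q_i+r_i=a_i$ for all $i\ge0$ and $p_0=q_1=1$, such that:
\begin{enumerate}
\item[(S1)] $p_i>0$ implies $p_{i-1}>0$ for $i\ge1$, and $q_i>0$ implies $q_{i-1}>0$ for $i\ge2$;
\item[(S2)] for $i\geq 1$, if $r_i>0$ and $r_{i-1}=0$, then $p_{i-1}>0$ and $q_i>0$.
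\end{enumerate}
Its \emph{outcome} is the sequence $b$ given by $b_i=p_{i-1}+q_{i+1}+r_i$ for $i\ge1$.
We write $|p|$, $|q|$, $|r|$ for the totals of the three sequences.
Then $|p|+|q|+|r|=n$ and
\begin{equation}\label{eq:split}
S(b)-S(a)=|p|-|q|.
\end{equation}

\begin{lemma}\label{lem:split}
Let $\{u,v\}$ be an edge.
Among the nodes at distance $i$ from $u$, let $p_i$ prefer $u$, let $q_i$ prefer $v$, and let $r_i$ be indifferent.
Then $(p,q,r)$ is a split of $A(u)$ with outcome $A(v)$.
Conversely, every split of every list arises in this way.
\end{lemma}

\begin{proof}
Label each node $x$ with $(d(x,u),d(x,v))$.
Then $p_i$, $q_i$ and $r_i$ count the labels $(i,i+1)$, $(i,i-1)$ and $(i,i)$.
This gives $p_0=q_1=1$ and the formula for the outcome.
A step along a shortest path to $u$ leads from $(i,i+1)$ to $(i-1,i)$.
A step towards $v$ leads from $(i,i-1)$ to $(i-1,i-2)$.
This proves (S1).
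If no node has label $(i-1,i-1)$, then the steps from $(i,i)$ towards $u$ and towards $v$ lead to $(i-1,i)$ and $(i,i-1)$.
This proves (S2).

Conversely, given a split, create $p_i$, $q_i$ and $r_i$ nodes with these labels.
Join two distinct nodes if their labels differ by at most one in each coordinate.
Let $u$ and $v$ be the nodes labeled $(0,1)$ and $(1,0)$; they are adjacent.
By (S1) and (S2), every node other than $u$ has a neighbor whose first coordinate is smaller by one.
Likewise, every node other than $v$ has a neighbor whose second coordinate is smaller by one.
No edge changes a coordinate by more than one, so the labels are the distances to $u$ and $v$.
\end{proof}

Both operations on reduced lists are outcomes of splits.
For the push, take $p_0=\dots=p_h=1$ and $q_1=\dots=q_h=1$, and put all other nodes in $r$.
Condition (S2) holds because $r_h\ge1$.
For the pull, take $q_i=1$ for $1\le i<w$ and $q_i=a_i$ for $i\ge w$, and put all other nodes in $p$.
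So $a^+$ and $a^-$ are adjacent to $a$, and
\begin{equation}\label{eq:sums}
S(a^+)=S(a)+1,\qquad S(a^-)=S(a)-(2T_w(a)-n)<S(a).
\end{equation}

A level with a single node strongly restricts a split.

\begin{lemma}\label{lem:single}
Let $(p,q,r)$ be a split of $a$ with outcome $b$, and let $a_m=1$ for some $m\ge1$.
\begin{enumerate}
\item[(a)] If $p_m=1$, then $p_i=a_i=b_{i+1}$ for $i\ge m$, and $|p|>T_m(a)$.
\item[(b)] If $q_m=1$, then $q_i=a_i$ for $i\ge m$, $b_i=a_{i+1}$ for $i>m$, and $|q|\ge T_m(a)$.
\item[(c)] If $r_m=1$, then $m\ge2$, $b_i=a_i$ for $i>m$, and either $b_m=1$ or $b$ is $m$-wide.
\end{enumerate}
\end{lemma}

\begin{proof}
If $p$ or $q$ vanishes at level $m$, then by (S1) it vanishes at all later levels.
At least one of them does, so by (S2) the same implication holds for $r$.
Hence the sequence that is positive at level $m$ equals $a$ from level $m$ on.
This gives the formulas for $b$.
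The bounds on $|p|$ and $|q|$ follow from (S1).

In case (c) we have $m\ge2$ because $q_1=1$, and $b_m=1+p_{m-1}$.
Suppose $p_{m-1}>0$, so that $p_0,\dots,p_{m-1}>0$.
Let $l\ge1$ be the smallest level with $r_l,\dots,r_m>0$.
By (S2) and (S1), $q_1,\dots,q_l>0$.
Thus $b_i\ge p_{i-1}+q_{i+1}\ge2$ for $1\le i<l$, and $b_i\ge p_{i-1}+r_i\ge2$ for $l\le i\le m$.
\end{proof}

We now show that types are exactly the classes generated by ties.
The first move in the proof, and the idea of reducing to a normal form, come from \citet[Lemmas~14--16]{Skibski:2021}.
There, regularity is used to pass levels with a single node.
Here we pass such levels by ties, and locks mark the places where this is impossible.

\begin{lemma}\label{lem:types}
Adjacent lists with equal sums have the same type.
The type of every list $a$ contains exactly one reduced list $\hat a$, and $a$ is joined to $\hat a$ by a chain of adjacent lists with equal sums.
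\end{lemma}

\begin{proof}
Let $b$ be the outcome of a split of $a$ with $|p|=|q|$, and let $m$ be a lock of $a$.
Since $|p|=|q|\le n/2<T_m(a)$, case (c) of Lemma~\ref{lem:single} applies.
So $m\ge2$, the lists agree after level $m$, and $\sigma_m(b)=\sigma_m(a)<0$ by~\eqref{eq:tail}.
Hence $b$ is not $m$-wide.
Therefore $b_m=1$, and $m$ is a lock of $b$.
By symmetry the two lists have the same locks, and so the same type.

Next, suppose that $a$ is not reduced, and let $w=w(a)$.
At least one of two moves applies.
\begin{itemize}
\item There are two spare nodes, at levels $2\le i\le j<w$.
Take $p_0=\dots=p_j=1$.
Take $q_i=2$ and $q_l=1$ for the other $l\in\{1,\dots,j\}$.
Put all other nodes in $r$.
Then $r_j\ge1$, so this is a split, and $|p|=|q|=j+1$.
Its outcome is $a+e_{i-1}-e_i-e_j+e_{j+1}$.
This list is lexicographically larger than $a$, and its value of $w$ is not smaller.

\item We have $w<k$ and $T_w(a)\le n/2$.
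Take $q_i=1$ for $1\le i<w$ and $q_i=a_i$ for $i\ge w$, so that $|q|=T_w(a)$.
Take $p_0=1$ and $1\le p_i\le a_i-1$ for $1\le i<w$, and put all other nodes in $r$.
Every such choice is a split, and $|p|$ can be any integer from $w$ to $n-T_w(a)$.
Choose $|p|=T_w(a)$.
The outcome satisfies $b_i\ge p_{i-1}+q_{i+1}\ge2$ for $1\le i\le w$, so its value of $w$ is larger.
\end{itemize}
There are finitely many lists of order $n$, so repeated moves end at a reduced list.
By the first paragraph, it has the type of $a$.

It remains to prove uniqueness.
For a reduced list with a lock, the type determines $w$, the entries from level $w$ on, and $\sigma_w=h-w$.
This fixes all entries except $a_1$, which is fixed by $n$.
For a free reduced list we have $w\ge2$, $a_w\in\{0,1\}$, $1\le h\le w-1$ and
\[ S(a)-(n-1)=(w-1)(w-2)+a_w(w-1)+(h-1). \]
For fixed $w$, the right-hand side takes each integer value from $(w-1)(w-2)$ to $w(w-1)-1$ once.
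So $n$ and $S(a)$ determine $w$, $a_w$ and $h$, and hence the list.
\end{proof}

\subsection{Strict comparisons}

Our next goal is to show that pushes and pulls account for every strict comparison along an edge.
We start with a property of levels that precede the first lock.

\begin{lemma}\label{lem:before}
Suppose that $c$ is $j$-wide, or that $c_j=1$, $T_j(c)>n/2$ and $c$ has no lock at levels $1,\dots,j$.
Then $N_j(c)\ge2j$ and $\sigma_j(c)\ge0$.
\end{lemma}

\begin{proof}
The first case is clear.
In the second case, $\sigma_j(c)\ge0$ because $j$ is not a lock.
Suppose $N_j(c)<2j$, and take the smallest $i\le j$ with $N_i(c)<2i$.
Then $c_i=1$, $N_i(c)=2i-1$ and $T_i(c)\ge T_j(c)>n/2$.
Summation by parts gives
\[ \sigma_i(c)=(i-1)(N_i(c)-2i)-\sum_{l=1}^{i-1}(N_l(c)-2l)\le-(i-1). \]
So $i$ is a lock, a contradiction.
\end{proof}

The following relation will guarantee that pushes lead from the type of $a$ to the type of $c$.

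\begin{definition}
Let $a,c$ be lists of the same order, and let $\delta=S(c)-S(a)$.
Let $m$ be the first lock of $c$, with $m=\infty$ if $c$ is free.
We write $a\rightsquigarrow c$ if $\delta\ge0$ and:
\begin{enumerate}
\item[(D1)] if $m<\infty$, then $a_i=c_i$ for all $i\ge m$;
\item[(D2)] every lock $j<m$ of $a$ satisfies $N_j(a)\ge2j$ and $\sigma_j(a)+\delta\ge0$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:push}
Let $f$ satisfy conditions (i) and (ii) of Theorem~\ref{thm:classification}.
If $a\rightsquigarrow c$, then $f(a)\ge f(c)$, and the inequality is strict if $S(a)<S(c)$.
\end{lemma}

\begin{proof}
If $m<\infty$, then $m$ is also a lock of $a$, by (D1) and~\eqref{eq:tail}.
We use induction on $\delta$.

Let $\delta=0$.
A lock $j$ of $a$ has $N_j(a)<2j$ if $j=1$, and $\sigma_j(a)<0$ otherwise.
So (D2) says that $a$ has no lock before $m$.
Hence $a$ and $c$ have the same type, and $f(a)=f(c)$.

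Let $\delta>0$.
Replacing $a$ with $\hat a$ preserves $f(a)$, (D1) and (D2).
So assume that $a$ is reduced, and let $w=w(a)$.
We show that $a$ has a spare node and that $a^+\rightsquigarrow c$.
Then $f(a)>f(a^+)\ge f(c)$ by (ii) and the inductive hypothesis.

Suppose first that $a$ is free.
Then $c$ is free too.
If $a$ had no spare node, it would be $(2,\dots,2)$ or $(2,\dots,2,1)$.
All entries of $\hat c$ except possibly the last are at least two, so we would get $S(\hat c)\le S(a)$, contrary to $\delta>0$.
So $a^+$ exists.
All its entries except possibly the last are at least two.
Hence it is free, and $a^+\rightsquigarrow c$.

Suppose now that $a$ has a lock, so its first lock is $w\le m$.
If $a$ had no spare node, then $N_w(a)=2w-1$, and (D2) would give $w=m$.
Then $N_m(\hat c)=2m-1$, so $\hat c$ would also begin with $m-1$ twos followed by a one.
By (D1) we would get $\hat c=a$, contrary to $\delta>0$.
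So $a^+$ exists, and $w\ge2$.

The list $a^+$ is $(w-1)$-wide and agrees with $a$ after level $w$.
By~\eqref{eq:tail}, every lock $j$ of $a^+$ is a lock of $a$, with $N_j(a^+)=N_j(a)$ and $\sigma_j(a^+)=\sigma_j(a)+1$.
Thus (D2) holds for $a^+$ and $c$.
Condition (D1) can fail only if $w=m$ and $a^+_m=2$.
But then $a^+$ is $m$-wide, while~\eqref{eq:tail} gives $\sigma_m(a^+)=\sigma_m(c)-(\delta-1)<0$.
This is a contradiction, so $a^+\rightsquigarrow c$.
\end{proof}

The last lemma shows that every strict comparison along an edge decomposes into ties, pushes and at most one pull.

\begin{lemma}\label{lem:edge}
Let $\{u,v\}$ be an edge with $u\succ v$, and let $a=A(u)$ and $b=A(v)$.
Then $a\rightsquigarrow b$, or $b$ has a lock and $a\rightsquigarrow(\hat b)^-$.
\end{lemma}

\begin{proof}
Let $(p,q,r)$ be the split of $b$ with outcome $a$ given by this edge.
Here $q$ counts the nodes that prefer $u$, and $S(b)-S(a)=|q|-|p|>0$.

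Consider any lock $j$ of $a$, and let $x$ be the only node at distance $j$ from $u$.
Apply Lemma~\ref{lem:single} to the split of $a$ given by the same edge.
If $x$ preferred $v$, then at least $T_j(a)>n/2$ nodes would prefer $v$, which is impossible.
Two situations remain.
\begin{enumerate}
\item[(I)] Node $x$ is indifferent.
Then $a$ and $b$ agree after level $j$.
Either $b$ is $j$-wide, or $b_j=1$ and $T_j(b)=T_j(a)>n/2$.

\item[(II)] Node $x$ prefers $u$.
Then $b_{i+1}=q_{i+1}=a_i$ for $i\ge j$.
In particular, $b_{j+1}=q_{j+1}=1$, $N_{j+1}(b)=N_j(a)$ and $T_{j+1}(b)=T_j(a)+1>n/2$.
Put $Q=q_1+\dots+q_{j+1}$.
We have
\[ \sum_{i\le j}ia_i-\sum_{i\le j+1}ib_i=S(a)-S(b)+\sum_{i>j}a_i=|p|-Q. \]
By~\eqref{eq:sigma}, this gives
\begin{equation}\label{eq:shifted}
\sigma_j(a)=\sigma_{j+1}(b)+2j+|p|-Q.
\end{equation}
\end{enumerate}

Let $m$ be the first lock of $b$, with $m=\infty$ if $b$ is free.
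If $m<\infty$, then $p_m=0$, as otherwise Lemma~\ref{lem:single}(a) would give $|p|>n/2$.
So there are two cases.

\medskip\noindent
\emph{Case 1: $m=\infty$ or $r_m=1$.}
We show that $a\rightsquigarrow b$, with $\delta=|q|-|p|$.
If $m<\infty$, then by Lemma~\ref{lem:single}(c) we have $m\ge2$ and the lists agree after level $m$.
By~\eqref{eq:tail}, $\sigma_m(a)<\sigma_m(b)<0$.
So $a$ is not $m$-wide, and therefore $a_m=1$.
This proves (D1).

For (D2), let $j<m$ be a lock of $a$.
In situation (I), equation~\eqref{eq:tail} and Lemma~\ref{lem:before} give $N_j(a)=N_j(b)\ge2j$ and $\sigma_j(a)+\delta=\sigma_j(b)\ge0$.
In situation (II) we have $r_{j+1}=0$, so $j+1<m$.
Lemma~\ref{lem:before} gives $N_j(a)=N_{j+1}(b)\ge2j$ and $\sigma_{j+1}(b)\ge0$.
By~\eqref{eq:shifted}, $\sigma_j(a)+\delta\ge2j+|q|-Q\ge0$.

\medskip\noindent
\emph{Case 2: $m<\infty$ and $q_m=1$.}
Let $c=(\hat b)^-$ and $T=T_m(b)=T_m(\hat b)$.
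We show that $a\rightsquigarrow c$.
The list $c$ is $m$-wide.
By Lemma~\ref{lem:single}(b), $c_i=b_{i+1}=a_i$ for $i>m$.
All locks of $c$ come after level $m$, so (D1) holds.
By~\eqref{eq:sums},
\begin{equation}\label{eq:delta}
\delta=S(c)-S(a)=|q|-|p|-2T+n=2(|q|-T)+|r|\ge|q|-T\ge0.
\end{equation}

For (D2), let $j$ be a lock of $a$ that precedes all locks of $c$.
If $j\ge m$, then~\eqref{eq:tail} gives $N_j(a)=N_j(c)$ and $\sigma_j(a)+\delta=\sigma_j(c)$.
For $j=m$ the list $c$ is $j$-wide, and for $j>m$ we have $c_j=1$ and $T_j(c)=T_j(a)>n/2$.
Either way, Lemma~\ref{lem:before} gives the required inequalities.

If $j<m$, then $q_{j+1}>0$ by (S1).
The nodes counted by $q_{j+1}$ are at distance $j$ from $u$, so we are in situation (II).
We claim that
\[ N_{j+1}(b)\ge2j\quad\text{and}\quad\sigma_{j+1}(b)\ge-j. \]
For $j+1<m$ this follows from Lemma~\ref{lem:before}.
For $j+1=m$ it holds because $b$ and $\hat b$ have the same $N_m$ and $\sigma_m$, and $\hat b$ is $(m-1)$-wide with $\hat b_m=1$.
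The claim gives $N_j(a)\ge2j$.
Moreover, $|q|-T=\sum_{i=1}^m(q_i-1)\ge Q-(j+1)$.
Combining this with~\eqref{eq:shifted} and~\eqref{eq:delta}, we get
\[ \sigma_j(a)+\delta\ge(-j+2j+|p|-Q)+(Q-j-1)=|p|-1\ge0. \qedhere \]
\end{proof}

Both theorems now follow.

\begin{proof}[Proof of Theorem~\ref{thm:classification}]
Assume Condorcet Comparison.
Lemma~\ref{lem:types} gives $f(a)=f(\hat a)$ for every list $a$, which implies (i).
Conditions (ii) and (iii) follow from~\eqref{eq:sums}, because $a^+$ and $a^-$ are adjacent to $a$.

Conversely, assume (i)--(iii).
Take an edge $\{u,v\}$, and let $a=A(u)$ and $b=A(v)$.
If $u\sim v$, then $a$ and $b$ have the same type by Lemma~\ref{lem:types}, so $f(a)=f(b)$.
If $u\succ v$, then $S(a)<S(b)$, and we apply Lemmas~\ref{lem:edge} and~\ref{lem:push}.
If $a\rightsquigarrow b$, we get $f(a)>f(b)$ directly.
Otherwise, $f(a)\ge f((\hat b)^-)>f(\hat b)=f(b)$.
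The case $v\succ u$ is symmetric.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:agreement}]
(a) Free lists $a,b$ of the same order with $S(a)\le S(b)$ satisfy $a\rightsquigarrow b$, as (D1) and (D2) are vacuous.
So the claim follows from Theorem~\ref{thm:classification} and Lemma~\ref{lem:push}.

(b) Suppose that $A(u)$ has a lock $m$, and let $x$ be the node at distance $m$ from $u$.
Let $v$ be the neighbor of $u$ on a shortest path to $x$.
Then $x$ prefers $v$, so $v\succ u$ by Lemma~\ref{lem:single}(b).
Both $F$ and $C$ satisfy Condorcet Comparison, so $u$ is a top node for neither.
Thus all nodes in $\Top_F(G)\cup\Top_C(G)$ have free lists.
By (a), the two sets coincide.

(c) If a level of $A(v)$ other than the last contained a single node, then removing this node would separate $v$ from the later levels.
So in a 2-connected graph every list has $w\ge k$ and is free.
The claim follows from (a).
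\end{proof}

\subsection{Comparisons that are not forced}

The classification also tells us where the agreement with Closeness centrality ends.
Write $a\to b$ if $a$ and $b$ have the same type, or $b=a^+$, or $a=b^-$.
We say that $b$ is \emph{reachable} from $a$ if a chain of such steps leads from $a$ to $b$.

\begin{proposition}\label{prop:forced}
Let $a,b$ be lists of the same order $n$.
Then $f(a)\ge f(b)$ holds for all distance-based centralities that satisfy Condorcet Comparison if and only if $b$ is reachable from $a$.
In particular, the axiom forces $f(a)=f(b)$ if and only if $a$ and $b$ have the same type.
\end{proposition}

\begin{proof}
If $b$ is reachable from $a$, then $f(a)\ge f(b)$ by Theorem~\ref{thm:classification}.
Otherwise, put $f(c)=-S(c)-n^2$ for the lists $c$ reachable from $a$, and $f(c)=-S(c)$ for all other lists.
The set of reachable lists is closed under $\to$, so by~\eqref{eq:sums} this function satisfies (i)--(iii).
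Since $S(b)<n^2$, we have $f(a)<f(b)$.
The last claim holds because every step between different types increases the sum.
\end{proof}

For example, Theorem~\ref{thm:agreement}(c) does not extend to bridgeless graphs.
Glue cycles of lengths $3$, $4$ and $6$ at a common node.
The nodes opposite to it on the two even cycles have lists $a=(2,1,4,2,1)$ and $b=(2,2,1,4,1)$, with sums $29$ and $30$.
The list $a$ is alone in its type and has no spare node.
It can be the pull only of a list that begins with $1$.
Such a list is alone in its type, has no spare node and is not a pull.
Hence $b$ is not reachable from $a$, and some distance-based centrality that satisfies Condorcet Comparison reverses the Closeness order of these two nodes.

\section{Conclusions}

We examined the role of each assumption in the Condorcet characterization of Closeness centrality on connected graphs.
For leaf-regular distance-based centralities, selecting the (weak) Condorcet winners of trees already forces the whole Closeness ranking.
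Without any regularity, we classified the distance-based centralities that satisfy Condorcet Comparison.
They agree with Closeness centrality on all nodes without a lock, and hence on the top nodes of every connected graph and on the ranking in every 2-connected graph.

We do not know whether the two weakenings can be combined in the following way.
Suppose that a distance-based centrality, not assumed to be leaf-regular, obeys Condorcet Comparison only on the edges incident to its top nodes.
Must it have the same top nodes as Closeness centrality?
This is a variant of the local Condorcet consistency suggested by \citet{Skibski:2021}.
It would also be interesting to find analogues of locks when the axiom is imposed only on trees, or when graphs are directed.

\end{document}
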